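\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Qu}{Question}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\widetilde}
\newcommand{\bA}{\mathbf A}
\newcommand{\ba}{\mathbf a}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\mom}{\mathbf m}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the order of admissible matrix exponential approximations of ruin probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avram, Horv\'ath and Pistorius gave an admissible approximation of the ruin probabilities of the Brownian perturbed Cram\'er-Lundberg model which fits two moments of the aggregate loss. We show that, for every claim distribution with $K+1$ finite moments, $K$ moments can be fitted by an {\bf admissible matrix-exponential approximation of order $O(K^2)$}, and by a {\bf phase-type approximation of order $O(K^4)$}. The constants are absolute. If the survival function of the claims has a Taylor expansion with $J$ terms at the origin, the corresponding terms of the {\bf Laplace transform at infinity} can be fitted too, by adding $J$ to the order.

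In the worst case over the models, the orders $J+K^2$ and $J+K^4$ are optimal up to constant factors.
\end{abstract}

\maketitle

{\bf keywords:} ruin probability; perturbed Cram\'er-Lundberg model; method of moments; matrix-exponential function; phase-type distribution; admissibility; two-point approximation; minimal order

\section{Introduction}

{\bf Motivation:}
Ruin probabilities must often be computed from a few moments of the claims. The usual device is to replace their Laplace transform by a rational function with the same first Taylor coefficients, as in the formulas of De Vylder \cite{DV} and Ramsay \cite{Ram}. The inverse transform is then a {\bf matrix-exponential (ME)} function. It is called {\bf admissible} if it has the positivity and monotonicity of a ruin probability.

For the model perturbed by a Brownian motion, Avram, Horv\'ath and Pistorius \cite[Theorem 1]{AHP} approximate the probabilities of ruin by creeping and by a jump using two exponentials. Their formula fits two moments of the aggregate loss and the values at zero capital. It is admissible {\bf for every claim distribution} with three moments. They ask what stands in the way of fitting many moments, and they leave open the admissibility of {\bf two-point approximations}, which also fit the expansion of the transform at infinity.

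\vskip.1truecm{\bf Pad\'e approximations.}
A Pad\'e approximation fits $K$ moments with order about $K/2$; see \cite{AP,ABH,AHPS} for further uses in risk theory. Hackmann and Kuznetsov \cite{HK} proved that, for a class of L\'evy processes with completely monotone jumps, suitable Pad\'e approximants of the Laplace exponent are again Laplace exponents. For general claims, positivity is lost early.

\begin{ex}\label{ex:unit}
If all claims equal $1$, the ladder heights are uniform on $[0,1]$. The Pad\'e approximant of $(1-e^{-s})/s$ which fits three moments is $12/(s^2+6s+12)$. Its inverse $4\sqrt3\,e^{-3x}\sin(\sqrt3x)$ changes sign.
\end{ex}

{\bf Admissible fits and their order.}
The Erlang mixtures of Johnson and Taaffe \cite{JT} are {\bf phase-type (PH)}, hence admissible, and can fit any number of moments. Their order is defined implicitly, through Hankel determinants built from the data. The minimal acyclic order for three moments was found in \cite{BHT}, and numerical methods for more moments are given in \cite{CLMM,SRT}.

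Lower bounds on the order follow from inequalities between the first few moments. A PH law of order $n$ has squared coefficient of variation at least $1/n$ \cite{AS}, and the sharp inequality for its third moment was proved recently \cite{WYZ}. ME laws can be more concentrated: with real poles, the minimum is asymptotic to $\pi^2/n^2$ \cite{BP2}. These results do not tell how the order must grow with the number of moments.

\begin{Qu}\label{q:1}
Can $K$ moments of the aggregate loss, and a given number of terms at infinity, be fitted admissibly with an order which does not depend on the model? If so, how large must this order be?
\end{Qu}

{\bf Contents and contributions.}
We answer Question \ref{q:1} up to constant factors. Section \ref{s:back} recalls the Pollaczek-Khinchine formula and reduces the problem to approximating the ladder density.

Section \ref{s:main} contains the main result, Theorem \ref{t:main}. Suppose that the claims have $K+1$ moments, and that their survival function has a Taylor expansion with $J$ terms at $0$. Then an admissible approximation of order at most $J+CK^2$ fits $K$ moments and the corresponding terms at infinity, and so does a PH approximation of order at most $J+CK^4$. Here $C$ is an absolute constant. Theorem 1 of \cite{AHP} concerns the case $K=2$, $J=0$. The ladder density is constructed in Section \ref{s:ladder}.

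Section \ref{s:low} shows that these orders are optimal in the worst case (Theorem \ref{t:low}). Thus one obstacle to high order approximations is their size: no scheme which fits $K$ moments with order $o(K^2)$, in particular no Pad\'e scheme, is admissible for all models.

Our results concern the growth of the order. The constants are large, and the approximations solve a convex feasibility problem instead of being given by a formula. For $K=2$, $J=0$, the explicit formula of \cite{AHP} remains the one to use.

Below, $C$ denotes positive absolute constants which may change from line to line, while $C_1,C_2$ are fixed. We write $f^*$ for the Laplace transform of $f$, and $f^-=\max(-f,0)$.

\section{Ruin theory background}\label{s:back}

The {\bf perturbed Cram\'er-Lundberg process} is
\begin{equation}\label{model}
X(t)=u+ct-\sum_{i=1}^{N_\lambda(t)}Z_i+\sigma W(t),\qquad \sigma\ge0 .
\end{equation}
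The Poisson process $N_\lambda$ of rate $\lambda>0$, the Brownian motion $W$ and the i.i.d.\ claims $Z_i>0$ are independent. The claims have survival function $\bar F$ and moments $m_k$. We always assume that $p:=c-\lambda m_1>0$.

The ruin probability is $\Psi(u)=\PP(L>u)$, where $L=\sup_t(u-X(t))$ is the {\bf aggregate loss}. It splits as $\Psi=\Psi_d+\Psi_j$, according to whether ruin occurs by creeping or by a jump. We call $h=\lambda\bar F$ the (unnormalized) {\bf ladder density}, and put
\begin{equation}\label{D}
D(s)=p+\frac{\sigma^2}{2}s+h^*(0)-h^*(s).
\end{equation}
The {\bf Pollaczek-Khinchine formulas} \cite{DG,AHP} read
\begin{equation}\label{PK}
\boxed{\E e^{-sL}=\frac p{D(s)},\quad \Psi_d^*(s)=\frac{\sigma^2}{2D(s)},\quad
\Psi_j^*(s)=\frac{h^*(0)-h^*(s)}{sD(s)}.}
\end{equation}

A function is {\bf ME of order at most $N$} if it equals $\bal e^{\bA x}\ba$, where $\bA$ is a real $N\times N$ matrix with spectrum in the open left half-plane. It is {\bf PH of order at most $N$} if one can take for $\bA$ a subgenerator, with $\bal\ge0$ and $\ba=-\bA\mathbf1$.

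\begin{Def}
An admissible approximation of order at most $N$ is a pair $\T\Psi_d,\T\Psi_j$ of nonnegative ME functions with a common $N\times N$ matrix, such that $\T\Psi=\T\Psi_d+\T\Psi_j$ is the survival function of a random variable $\T L\ge0$. It is a PH approximation of order at most $N$ if, in addition, $-\T\Psi'$ is PH of order at most $N$.
\end{Def}

Like Ramsay \cite{Ram}, we approximate the ladder density. The following standard lemma shows that nonnegativity is all we need to preserve.

\begin{Lem}\label{l:ram}
Let $g\ge0$ be ME of order at most $N$. Replacing $h$ by $g$ in \eqref{D} and \eqref{PK} defines an admissible approximation of order at most $N+1$. If $g$ is PH of order at most $N$, this is a PH approximation of order at most $N+1$. If $\sigma>0$, then
\begin{equation}\label{bc}
\T\Psi_d(0)=1,\qquad\T\Psi_j(0)=0,\qquad\T\Psi_d=-\frac{\sigma^2}{2p}\T\Psi'.
\end{equation}
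\end{Lem}

{\bf Proof:}
Let $\T D$ be the modified function \eqref{D}, and let $\T c=p+g^*(0)$. Then
\[
1/\T D(s)=\sum_{k\ge0}g^*(s)^k(\T c+\sigma^2s/2)^{-k-1}
\]
is the transform of a positive measure of mass $1/p$. Also, $(g^*(0)-g^*(s))/s$ is the transform of $\int_x^\infty g$. Hence $\T\Psi_d,\T\Psi_j\ge0$, and $\T\Psi^*=(1-p/\T D)/s$ is the transform of a survival function. The transforms are strictly proper, with common denominator $\T D(s)\det(s-\bA)$. This polynomial has degree at most $N+1$, and it has no zeros in $\Re s\ge0$, where $\Re\T D\ge p$. Relations \eqref{bc} are read off \eqref{PK}.

If $g$ is PH, the series above shows that $\T L$ is the absorption time for the subgenerator
\[
\begin{pmatrix}-2\T c/\sigma^2&2\bal/\sigma^2\\ \ba&\bA\end{pmatrix}
\]
started in its first state, when $\sigma>0$. When $\sigma=0$, the subgenerator is $\bA+\ba\bal/\T c$ and the initial vector is $\bal/\T c$.
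\eop

\section{Admissible two-point approximations with any number of moments}\label{s:main}

The expansion of \eqref{PK} at infinity is governed by the behavior of $h$ at $0$. For an integer $J\ge1$ we consider the condition
\begin{equation}\label{taylor}
h(x)=\sum_{l<J}h_l\frac{x^l}{l!}+o(x^{J-1}),\qquad x\downarrow0 .
\end{equation}
It always holds for $J=1$, with $h_0=\lambda$. For $J=0$ nothing is assumed.

\begin{thm}\label{t:main}
Let $K\ge1$ and $J\ge0$. Consider a model \eqref{model} with $m_{K+1}<\infty$ which satisfies \eqref{taylor}. There exist an admissible approximation of order at most $\boxed{J+CK^2}$ and a PH approximation of order at most $\boxed{J+CK^4}$, each with the following properties.
\begin{enumerate}
\item[a)] $\E\T L^k=\E L^k$ for $k=1,\dots,K$.
\item[b)] If $\sigma>0$, then \eqref{bc} holds, and as $s\to+\infty$
\[
\T\Psi_d^*(s)-\Psi_d^*(s)=o(s^{-J-2}),\qquad\T\Psi_j^*(s)-\Psi_j^*(s)=o(s^{-J-2}).
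\]
\item[c)] If $\sigma=0$, then $\T\Psi_d=0$ and $\T\Psi^*(s)-\Psi^*(s)=o(s^{-J-1})$.
\end{enumerate}
\end{thm}

For smooth claims, b) says that the values and the first $J+1$ derivatives of $\Psi_d$ and $\Psi_j$ at $0$ are reproduced.

The main step is the next proposition, proved in Section \ref{s:ladder}. It has two versions. In the {\bf ME case}, call a polynomial {\bf allowed} if it is nonnegative on $[0,\infty)$. In the {\bf PH case}, call it allowed if its coefficients are nonnegative. Put $\mom(g)=(\int_0^\infty x^kg(x)\,dx)_{0\le k\le K}$.

\begin{Pro}\label{p:cone}
Suppose that $m_{K+1}<\infty$. There are rates $\mu_j>0$ and integers $N_j\ge1$, with $\sum N_j\le CK^2$ in the ME case and $\sum N_j\le CK^4$ in the PH case, such that $\mom(h)$ is an interior point of the convex cone
\[
\mathcal M=\Big\{\mom(g):\ g(x)=\sum_jq_j(x)e^{-\mu_jx},\ q_j\text{ allowed},\ \deg q_j<N_j\Big\}\subset\R^{K+1}.
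\]
\end{Pro}

{\bf Proof of Theorem \ref{t:main}:}
The functions in Proposition \ref{p:cone} are ME, respectively PH, of order at most $N=\sum N_j$. We look for $g\ge0$ of the same type and of order at most $N+J$, with
\begin{equation}\label{goal}
\mom(g)=\mom(h),\qquad g^*(s)-h^*(s)=o(s^{-J}).
\end{equation}
For $J=0$ the proposition provides it.

For $J\ge1$ we use a fast Erlang convolution to change the behavior at $0$, a device familiar from the characterization of PH laws \cite{HT}. Let $e_\theta$ be the Erlang density of shape $J$ and rate $\theta$, and let
\[
f_\theta(x)=e^{-\theta x}\sum_{l<J}a_l\frac{x^l}{l!},\qquad a_l=\sum_{i\le l}\binom li\theta^{l-i}h_i .
\]
The Taylor expansion of $f_\theta$ begins as in \eqref{taylor}. As $\theta\to\infty$ we have $a_l\sim\lambda\theta^l$, so the $a_l$ are eventually positive and $\mom(f_\theta)\to0$. Moreover $\mom(e_\theta*g_0)=\mathbf B_\theta\mom(g_0)$, with a matrix $\mathbf B_\theta$ which tends to the identity. Since $\mom(h)$ is interior to $\mathcal M$, for large $\theta$ there is a function $g_0$ as in Proposition \ref{p:cone} with
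\[
\mom(g_0)=\mathbf B_\theta^{-1}\big(\mom(h)-\mom(f_\theta)\big).
\]
Take $g=f_\theta+e_\theta*g_0$. As $e_\theta*g_0(x)=O(x^J)$, we have $g(x)-h(x)=o(x^{J-1})$, and \eqref{goal} follows. The denominator of $g^*$ is that of $g_0^*$ times $(s+\theta)^J$. In the PH case, we append a chain of $J$ phases of rate $\theta$ to the phases of $g_0$; the term $f_\theta$ corresponds to starting inside this chain.

Now apply Lemma \ref{l:ram}. By \eqref{goal}, $\T D$ and $D$ have the same derivatives of order $0,\dots,K$ at $0$, which gives a). Also $\T D-D=o(s^{-J})$ at infinity. This gives b) and c), since $D(s)\sim\sigma^2s/2$ if $\sigma>0$, and $D(s)\to c$ if $\sigma=0$.
\eop

\begin{rem}
In general $g$ cannot be chosen nonincreasing, that is, proportional to the survival function of new claims. For unit claims and $K\ge3$, the equality $\mom(g)=\mom(h)$ gives $\int x^2(x-1)^2g'(x)\,dx=0$. No nonzero monotone ME function satisfies this.
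\end{rem}

\begin{rem}
Part a), with $J=0$, extends to spectrally negative L\'evy processes with mean $p>0$ whose jump sizes have a L\'evy measure $\Pi\ne0$ with $\int z^k\Pi(dz)<\infty$ for $2\le k\le K+1$. Indeed, the first $K$ moments of $L$ depend only on $p$, $\sigma$ and these integrals. Richter's theorem, recalled below, applied to $z^2\Pi(dz)$, yields a model \eqref{model} with the same data.
\end{rem}

\section{Fitting the moments of the ladder density}\label{s:ladder}

We prove Proposition \ref{p:cone} by duality. We first replace $h$ by a sum of at most $K+1$ steps. A single step already requires order $K^2$ in the ME case (Section \ref{s:low}), so the steps cannot be fitted one by one. Instead, we give each dyadic scale a {\bf local degree} $k_j$, with $\sum k_j=O(K)$, and spend order $O(Kk_j)$ on that scale.

We use four classical inequalities \cite{BE,HST}, due to Markov (in its $L^1$ form), Nikolskii, Chebyshev and Bernstein. If $Q$ is a real polynomial of degree at most $d$, $I$ is an interval of length $\ell$, and $x\in\R$, then
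\begin{gather}
\int_I|Q'|\le\frac{Cd^2}\ell\int_I|Q|,\qquad\max_I|Q|\le\frac{(d+1)^2}\ell\int_I|Q|,\label{MN}\\
|Q(x)|\le\min\big(e^{2d\sqrt t},(2+4t)^d\big)\max_I|Q|,\qquad t=\mathrm{dist}(x,I)/\ell,\label{Cheb}
\end{gather}
and $|Q'(s)|\le d(1-s^2)^{-1/2}\max_{[-1,1]}|Q|$ for $|s|<1$.

\subsection{Local degrees}

Richter's theorem \cite{Ri} states that the integrals of $K+1$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $K+1$ atoms. Apply it to the law of the claims and to $z,\dots,z^{K+1}$. Since $\int x^kh=\lambda m_{k+1}/(k+1)$, we may assume that
\[
h=\sum_iw_i\mathbf1_{(0,z_i)},\qquad w_i,z_i>0,
\]
with at most $K+1$ terms. For a real polynomial $P$ of degree at most $K$, put
\[
P_i(x)=w_iz_iP(z_ix),\qquad\|P\|=\max_i\max_{[3/4,1]}|P_i|,
\]
so that $\int Ph=\sum_i\int_0^1P_i$. Step $i$ belongs to {\bf scale} $j\in\mathbb Z$ if $2^{j-1}<z_i\le2^j$. We consider only scales which contain a step.

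\begin{Lem}\label{l:env}
There are integers $1\le k_j\le2K$ with $\sum_jk_j\le10K$, integers $0\le\nu_i\le K$, and an absolute integer $C_1$, with the following property. Put $r_j=k_j/(2^{13}K)$. If step $i$ belongs to scale $j$ and $\deg P\le K$, then
\begin{equation}\label{env}
|P_i(\zeta)|\le r_j^{-C_1k_j}|\zeta|^{\nu_i}\|P\|,\qquad\zeta\in\mathbb C,\quad\tfrac1{32}\le|\zeta|\le32 .
\end{equation}
\end{Lem}

Note that $r_j\le2^{-12}$. Since $k\log(2^{13}K/k)$ increases on $[1,2K]$, we also have
\begin{equation}\label{rk}
r_j^{k_j}\le(2^{13}K)^{-1}.
\end{equation}

{\bf Proof:}
We interpolate at weighted Fekete points \cite{ST}. On $S=\bigcup_i[3z_i/4,z_i]$ define the upper semicontinuous weight $\rho(x)=\max\{w_iz_i:3z_i/4\le x\le z_i\}$, so that $\|P\|=\max_S\rho|P|$. Let $x_0,\dots,x_K\in S$ maximize $\prod_l\rho(x_l)\prod_{l<m}|x_l-x_m|$. By maximality, the polynomials
\[
Q^{(l)}(x)=\frac1{\rho(x_l)}\prod_{m\ne l}\frac{x-x_m}{x_l-x_m}
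\]
have norm at most $1$. Moreover $P=\sum_l\rho(x_l)P(x_l)Q^{(l)}$, with coefficients bounded by $\|P\|$. By \eqref{rk}, a factor $K+1$ can be absorbed in \eqref{env}. So it suffices to treat $P=Q^{(l)}$, with $\|P\|$ replaced by $1$.

Define
\[
k_j=\Big\lceil\sum_m\min(x_m/2^j,2^j/x_m)\Big\rceil,\qquad\nu_i=\max\big(0,\#\{m:x_m\le z_i\}-1\big).
\]
Each $x_m$ contributes at most $4$ to the sum over all scales. Hence $\sum_jk_j\le5(K+1)\le10K$.

Fix a step $i$ in scale $j$, and write $k=k_j$, $r=r_j$. The zeros $\xi=x_m/z_i$, $m\ne l$, of $P_i$ satisfy $\sum\min(\xi,1/\xi)\le2k$. We have
\[
P_i(\zeta)=a\zeta^\nu U(\zeta),\qquad U(\zeta)=\prod_{\xi\le1}(1-\xi/\zeta)\prod_{\xi>1}(1-\zeta/\xi),
\]
with $\nu\in\{\nu_i,\nu_i+1\}$. On the annulus, $|U|\le e^{64k}$.

It remains to bound $a$. Let $x\in[1-r,1]$. A factor of $U(x)$ with $\xi\notin(1/2,2)$ is at least $e^{-3\min(\xi,1/\xi)}$. There are at most $4k$ other factors. Each has modulus at least $|x-\xi|/2$, so the mean over $[1-r,1]$ of the logarithm of its modulus is at least $\log(r/(4e))$. Thus $|U(x)|\ge r^{Ck}$ at some $x\in[1-r,1]$. At this point $x^\nu\ge e^{-2rK}\ge e^{-k}$ and $|P_i(x)|\le1$. Hence $|a|\le r^{-Ck}$.
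\eop

\subsection{A weighted polynomial inequality}

\begin{Lem}\label{l:shift}
Let $I\subset[1/2,1]$ be an interval of length $\ell\le2^{-12}$. Let $G$ be a real polynomial of degree at most $d$, where $d\ge1$, and let $0\le\nu\le d/\ell$ be an integer. For $s\in\R$ and $\tau=d^2|s|/\ell$,
\[
\int_I|G(y+s)-G(y)|\,y^\nu dy\le C\tau e^{C\sqrt\tau}\int_I|G(y)|\,y^\nu dy .
\]
\end{Lem}

{\bf Proof:}
Let $I_s$ be the $|s|$-neighborhood of $I$, and let $\deg Q\le Cd$. By \eqref{MN} and \eqref{Cheb}, the integral of $|Q|$ over $I_s\setminus I$ is at most $C\tau e^{C\sqrt\tau}\int_I|Q|$. Applying this to $Q'$ as well, we get
\begin{equation}\label{ext}
\int_{I_s}|Q|+\frac\ell{d^2}\int_{I_s}|Q'|\le Ce^{C\sqrt\tau}\int_I|Q| .
\end{equation}

If $|s|\ge\ell$, then $y^\nu$ varies on $I$ by a factor at most $e^{2d}\le e^{2\sqrt\tau}$. The claim follows from $\int_I|G(y+s)-G(y)|\,dy\le|s|\int_{I_s}|G'|$ and \eqref{ext}.

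Suppose that $|s|<\ell$. Let $y_0$ be the midpoint of $I$, and put $\omega(y)=(y/y_0)^\nu$. On the complex disc $|y-y_0|\le4\ell$ we have $|\omega|\le e^{8d}$. On $I_s$ we have $\omega\ge e^{-6d}$ and $|\omega'|\le3\nu\omega$. By Cauchy's estimates, a Taylor polynomial $R$ of $\omega$ at $y_0$, of degree $Cd$, satisfies $|R-\omega|+\ell|R'-\omega'|\le\omega/2$ on $I_s$. There, $\omega/2\le R\le3\omega/2$ and $|R'|\le C(d/\ell)R$, so
\[
|G'|\omega\le2|(GR)'|+C(d/\ell)|GR| .
\]
Finally,
\[
\int_I|G(y+s)-G(y)|\,\omega(y)\,dy\le|s|e^{3\nu|s|}\int_{I_s}|G'|\omega ,
\]
and $\nu|s|\le\sqrt\tau$. Apply \eqref{ext} to $Q=GR$.
\eop

\subsection{Concentrated kernels}

For $0\le\nu\le K$ and $x\ge0$, put
\[
\Omega(x)=\max(x,1/32)^\nu\max(1,x/32)^{K-\nu}.
\]
The next lemma gives kernels of width $1/n$ and of order $O(n)$ in the ME case, $O(n^2)$ in the PH case. These widths agree with the variance bounds of \cite{AS,BP2}, but we also need rapidly decaying tails. Powers of Fej\'er kernels were used to build concentrated ME laws in \cite{BP1}. We use a product of such kernels of different degrees, in the manner of Ingham and of the theory of fast decreasing polynomials \cite{IT}.

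\begin{Lem}\label{l:ker}
Let $n\ge40K$ be an integer. Put $b=40n$ in the ME case and $b=n^2$ in the PH case. Let $b/2<\mu\le b$ and $y\in[1/2,1]$. There is an allowed polynomial $q$ of degree less than $5b$ such that $\gamma_y(x)=q(x)e^{-\mu x}\Omega(x)$ is a probability density on $[0,\infty)$ and
\[
\gamma_y(x)\le\Gamma(x-y),\qquad\Gamma(s):=C_2n\exp\big(-\sqrt{n|s|}/C_2\big),
\]
where $C_2$ is absolute.
\end{Lem}

{\bf Proof:}
It suffices to find a function $\gamma$ of this form which satisfies such an upper bound and is at least $n/C$ for $|x-y|\le1/n$, and then to normalize it. Write $u=x/y$.

{\it ME case.} Let $T_m$ be the Chebyshev polynomials. Let $n_l$ be the least odd integer which is at least $n/l^2$, and put
\[
\varphi(s)=\prod_{1\le l\le\sqrt n}\Big(\frac{T_{n_l}(s)}{n_ls}\Big)^2 .
\]
This is a nonnegative polynomial of degree at most $6n$, with $\varphi(0)=1$. On $[-1,1]$ every factor is at most $1$, and those with $l^2\le n|s|/2$ are at most $1/4$. Hence $\varphi(s)\le4e^{-\sqrt{n|s|/2}}$ on $[-1,1]$. By Bernstein's inequality, $\varphi(s)\ge1/2$ for $|s|\le1/(32n)$.

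Let $\beta=\nu/y\le2K$, so that $b/4\le\mu-\beta\le b$. Put
\[
\chi(x)=e^{-(\mu-\beta)x}\sum_{l\le4b}\frac{((\mu-\beta)x)^l}{l!},\qquad\omega(x)=e^{-\beta(x-y)}\frac{\Omega(x)}{\Omega(y)},
\]
and $\gamma(x)=n\,\varphi((x-y)/32)\,\chi(x)\,\omega(x)$. This has the required form, with degree at most $6n+4b<5b$.

The function $\chi$ is a Poisson probability, so $\chi\le1$. Markov's and Chernoff's bounds give
\[
\chi(x)\ge\tfrac12\quad(x\le2),\qquad\chi(x)\le2^{4b}e^{-bx/8}\le e^{-bx/32}\quad(x\ge32).
\]
On $[1/32,32]$ we have $\omega=(ue^{1-u})^\nu\le1$. For $x\le1/32$ we have $\omega\le(e/(32y))^\nu\le1$. For $x\ge32$ we have $\omega\le(x/32)^K$. These facts give the lower bound near $y$, and the upper bound on $[0,32]$. For $x\ge32$, \eqref{Cheb} gives
\[
\gamma(x)\le n(x/16)^{7n}e^{-40nx/32}\le ne^{-nx}.
\]

{\it PH case.} Let $M=\lfloor\mu y\rfloor$, so that $n^2/5\le M\le n^2$. Take
\[
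\gamma(x)=n\,u^Me^{-\mu(x-y)}\frac{\Omega(x)}{\Omega(y)}=n\,(ue^{1-u})^M\,e^{(\mu y-M)(1-u)}\,\frac{\Omega(x)}{\Omega(y)} .
\]
Let $t=|u-1|\ge|x-y|$. Since $u-1-\log u\ge\min(t,t^2)/4$, we have $(ue^{1-u})^M\le e^{(1-nt)/20}$. The next factor is at most $e$, and the last is at most $e^{Kt}\le e^{nt/40}$. So $\gamma\le Cne^{-nt/40}$. For $t\le2/n$, all three factors are at least $1/C$.
\eop

\subsection{Proof of Proposition \ref{p:cone}}

Let $A\ge40$ be a large absolute integer, chosen below. The constants $C$ do not depend on $A$ until it is fixed. For scale $j$ put $n_j=AKk_j$, let $b_j$ be the corresponding number of Lemma \ref{l:ker}, and take
\[
\boxed{\mu_j=b_j/2^j,\qquad N_j=5b_j.}
\]
Since $\sum n_j\le10AK^2$, the sum $\sum N_j$ has the stated size in both cases.

Suppose that $\mom(h)$ is not interior to $\mathcal M$. By separation there is a polynomial $P$ of degree at most $K$, with $\|P\|=1$, such that $\int Ph\le0$ while $\int Pg\ge0$ for all the functions $g$ defining $\mathcal M$. Put $\eta=(2^{13}K)^{-4}$. We will prove that, for every step $i$,
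\begin{equation}\label{step}
\int_0^1P_i\ge\frac12\int_{3/4}^1|P_i|-5\eta .
\end{equation}
For some $i$ we have $\max_{[3/4,1]}|P_i|=1$. So \eqref{MN} and \eqref{step} give the contradiction
\[
\int Ph\ge\frac1{8(K+1)^2}-5(K+1)\eta>0 .
\]

Fix a step $i$ in scale $j$. Write $k,r,n,b,\nu$ for $k_j,r_j,n_j,b_j,\nu_i$, and put $\mu=\mu_jz_i\in(b/2,b]$ and $B=r^{-C_1k}$. After rescaling,
\begin{equation}\label{dual}
\int_0^\infty P_i(x)q(x)e^{-\mu x}dx\ge0\qquad\text{for all allowed $q$ with }\deg q<5b .
\end{equation}

{\bf The interval $[1/2,1]$.}
Let $H=P_i/\Omega$. Then $|H|\le B$ on $[0,\infty)$. This follows from \eqref{env} and the maximum principle, applied to $P_i$ for $|\zeta|\le1/32$ and to $P_i(\zeta)/\zeta^K$ for $|\zeta|\ge32$.

Let $I\subset[1/2,1]$ be an interval with $r/2\le|I|\le r$ and midpoint $y_0$. On the disc $|\zeta-y_0|\le1/4$, $H$ extends to the analytic function $P_i(\zeta)/\zeta^\nu$, which is bounded by $B$. Let $G$ be its Taylor polynomial at $y_0$ of degree $d=4(C_1+4)k$. As $8\sqrt r\le r^{1/4}\le1/8$, Cauchy's estimates and \eqref{rk} give
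\[
|H(x)-G(x)|\le Br^{d/4}=r^{4k}\le\eta,\qquad|x-y_0|\le2\sqrt r .
\]
For $y\in I$, \eqref{dual} gives $\int H\gamma_y\ge0$. Therefore
\begin{align*}
H^-(y)&\le\int_0^\infty|H(x)-H(y)|\gamma_y(x)\,dx\\
&\le\int_\R|G(y+s)-G(y)|\Gamma(s)\,ds+2\eta+2B\int_{|s|>\sqrt r}\Gamma(s)\,ds .
\end{align*}
The last term is at most $CB\exp(-(n\sqrt r)^{1/2}/(2C_2))$, and
\[
(n\sqrt r)^{1/2}=(2^{-13}A)^{1/2}\,k\,r^{-1/4}\ge\sqrt A\,k\log(1/r)/C .
\]
So this term is at most $r^{4k}\le\eta$ if $A$ is large.

Multiply by $y^\nu\le1$ and integrate over $I$. Lemma \ref{l:shift} applies, because $\nu|I|\le Kr\le d$. Its parameter satisfies $\tau\le2d^2|s|/r\le Cn|s|/A$. Hence, for large $A$,
\[
\int_\R C\tau e^{C\sqrt\tau}\Gamma(s)\,ds\le\frac CA\int_0^\infty t\,e^{C\sqrt{t/A}-\sqrt t/C_2}\,dt\le\frac18 .
\]
We obtain $\int_IP_i^-\le\frac18\int_I|P_i|+4\eta|I|$, that is, $\int_IP_i\ge\frac34\int_I|P_i|-8\eta|I|$. Partitioning $[t,1]$ into such intervals gives
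\begin{equation}\label{right}
\int_t^1P_i\ge\frac34\int_{3/4}^1|P_i|-4\eta,\qquad\tfrac12\le t\le\tfrac34 .
\end{equation}

{\bf The rest of the step.}
Let $T$ be Erlang with rate $\mu$ and shape $\lceil5\mu/8\rceil$. Its survival function is one of the test functions in \eqref{dual}. Thus $\E\int_0^TP_i\ge0$, and
\[
\int_0^1P_i\ge\E\int_T^1P_i .
\]
Here $\mu\ge20AK$, and Chernoff's bound gives $\PP(T\notin[1/2,3/4])\le2e^{-\mu/C}$. Since $|P_i|\le1$ on $[3/4,1]$, \eqref{Cheb} gives $|\int_T^1P_i|\le e^{CK(1+T)}$. Also $\E e^{\theta T}\le e^{2\theta}$ for $0\le\theta\le\mu/2$. By the Cauchy-Schwarz inequality, for large $A$ the event $T\notin[1/2,3/4]$ contributes at most $e^{CK-\mu/C}\le\eta$ in absolute value. Its complement has probability at least $2/3$, and there we use \eqref{right}. This proves \eqref{step}.
\eop

\begin{rem}
Once the rates $\mu_j$ are fixed, finding the $q_j$ is a linear feasibility problem in the PH case, and a semidefinite one in the ME case.
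\end{rem}

\section{Comparison of the minimal ME and PH orders}\label{s:low}

The lower bounds below allow complex poles and cyclic PH representations. They do not assume that the approximation has the form of Lemma \ref{l:ram}.

\begin{thm}\label{t:low}
a) For every $K\ge1$ there is $\varepsilon>0$ with the following property. In the model with unit claims, $p=1$ and $\lambda=\sigma=\varepsilon$, every admissible approximation which fits $\E L,\dots,\E L^K$ has order at least $K^2/C$. Every such PH approximation has order at least $K^4/C$.

b) Let $J\ge2$ and $\sigma>0$, and let the claims be Erlang with shape $J-1$ and rate $1$. Every ME function $\T\Psi_d$ with $\T\Psi_d^*(s)-\Psi_d^*(s)=o(s^{-J-2})$ has order at least $J$.

Consequently, the smallest orders for which Theorem \ref{t:main} holds for all the models it covers are, up to absolute constant factors, $J+K^2$ and $J+K^4$.
\end{thm}

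Part a) comes from the uniform ladder heights of Example \ref{ex:unit}.

\begin{Pro}\label{p:unif}
For every $K\ge1$ there is $\varepsilon_K\in(0,1/4)$ with the following property. Let $g\ge0$ satisfy
\begin{equation}\label{near}
\Big|\int_0^\infty x^kg(x)\,dx-\frac1{k+1}\Big|\le\varepsilon_K,\qquad k=1,\dots,K .
\end{equation}
If $g$ is ME of order at most $n$, then $n\ge K^2/C$. If $g$ is PH of order at most $n$, then $n\ge K^4/C$.
\end{Pro}

{\bf Proof of Theorem \ref{t:low}:}
a) Here $D(s)=1+\varepsilon^2s/2+\varepsilon\int_0^1(1-e^{-sx})\,dx$. So $\E L^k=\varepsilon/(k+1)+O(\varepsilon^2)$ for each fixed $k\ge1$. For small $\varepsilon$, Proposition \ref{p:unif} applies to $g=-\T\Psi'/\varepsilon$.

b) Let $n$ be the order. Since $\T\Psi_d^*(s)\sim1/s$, its numerator has degree at most $n-1$. So the rational function $R(s)=c+\sigma^2s/2-\sigma^2/(2\T\Psi_d^*(s))$ has a denominator of degree at most $n-1$. By \eqref{PK}, $R=h^*+o(s^{-J})$, whence
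\[
\lambda-sR(s)=\lambda(1+s)^{1-J}+o(s^{1-J})\sim\lambda s^{1-J}.
\]
This forces $n-1\ge J-1$.
\eop

It remains to prove Proposition \ref{p:unif}. Since $n\ge1$, we may assume that $K$ exceeds any given absolute constant.

\subsection{The moments force a sharp edge}

Extend $g$ by $0$ to the negative half-line. For $\delta>0$ and $l\in\mathbb Z$, put
\[
G(x)=\int_x^\infty yg(y)\,dy,\qquad I_l=(1+(l-1)\delta,1+l\delta],\qquad v_l=\frac1\delta\int_{I_l}yg(y)\,dy .
\]

\begin{Lem}\label{l:edge}
For every $\eta\in(0,1/2)$ there is $A\ge1$ such that, for all large $K$, for $\delta=A/K^2$ and for small enough $\varepsilon_K$, condition \eqref{near} implies
\begin{equation}\label{edge}
\begin{aligned}
|v_l-1|&\le\eta(1+|l|)&&\text{for }1-1/\delta\le l\le0,\\
0\le v_l&\le\eta e^{-\sqrt{l-1}}&&\text{for }1\le l\le1+1/\delta,
\end{aligned}
\end{equation}
and $G(1-l\delta)\le Cl\delta$ for all $l\ge1$.
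\end{Lem}

{\bf Proof:}
Let $\pi_0(dy)=y\mathbf1_{[0,1]}(y)\,dy$ and $N=\lfloor K/2\rfloor$. The Christoffel function
\[
\Lambda(x)=\min\Big\{\int q^2d\pi_0:\ \deg q<N,\ q(x)=1\Big\}
\]
is continuous and positive. We use the Chebyshev-Markov-Stieltjes inequalities \cite[Section 2.5]{Akh}. They state that, if a positive measure $\pi$ has the same moments of order $0,\dots,2N-2$ as $\pi_0$, then $\pi((x,\infty))$ and $\pi([x,\infty))$ are both within $\Lambda(x)$ of $\pi_0((x,\infty))$.

It follows that, for small $\varepsilon_K$,
\begin{equation}\label{CMS}
\big|G(x)-\max(1-x^2,0)/2\big|\le2\Lambda(x),\qquad0\le x\le2 .
\end{equation}
Otherwise, take a sequence of functions $g$ whose errors in \eqref{near} tend to $0$, and which violate \eqref{CMS} at points converging to some $x$. Along a subsequence, the measures $yg(y)\,dy$ converge weakly to a measure $\pi$ with the same moments of order $0,\dots,K-2$ as $\pi_0$. The limit points of the offending values of $G$ lie between $\pi((x,\infty))$ and $\pi([x,\infty))$. This contradicts the inequalities just quoted.

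Since $y\le1$ on $[0,1]$, we have $1/\Lambda(x)\ge\sum_{l<N}(2l+1)\mathcal L_l(2x-1)^2$, where $\mathcal L_l$ are the Legendre polynomials. Hence
\[
\Lambda(x)\le C\Big(\frac{\sqrt{1-x}}K+\frac1{K^2}\Big)\ \text{ on }[0,1],\qquad\Lambda(x)\le\frac C{K^2}e^{-K\sqrt{x-1}/C}\ \text{ on }[1,2].
\]
The first bound is the classical one for the Legendre weight \cite{Nev}. For the second, restrict Laplace's integral for $\mathcal L_l$ to angles in $[0,\pi/3]$. This gives $\mathcal L_l(2x-1)\ge\frac13(1+\sqrt{x-1})^l$, and we sum over $l\ge N/2$.

Inserting these bounds in \eqref{CMS}, we get $|v_l-1|\le(1+|l|)(\delta+C/\sqrt A)$ for $l\le0$, and $v_l\le(C/A)e^{-\sqrt{A(l-1)}/C}$ for $l\ge1$. Choose $A$ large, and then $K$ large. The last assertion follows from \eqref{CMS} if $l\delta\le1$, and from $G\le1$ otherwise.
\eop

\subsection{Matrix-exponential functions}

Let $m_\star$ be a large absolute integer, and apply Lemma \ref{l:edge} with $\eta=1/(8m_\star^2)$. From now on $A$ is an absolute constant. Put $M=\lfloor1/\delta\rfloor\ge m_\star$, and consider the Toeplitz matrices $V_m=(v_{b-a})_{1\le a,b\le m}$ for $m\le M$.

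If $g(x)=\bal e^{\bA x}\ba$ with $\bA$ of size $n$, then
\begin{equation}\label{bias}
xg(x)=\widehat\bal e^{\widehat\bA x}\widehat\ba,\qquad\widehat\bal=(\bal,0),\quad\widehat\bA=\begin{pmatrix}\bA&\mathbf I\\0&\bA\end{pmatrix},\quad\widehat\ba=\begin{pmatrix}0\\\ba\end{pmatrix}.
\end{equation}
So $v_{b-a}$ is the product of the row $\widehat\bal e^{-a\delta\widehat\bA}$ and a column which depends only on $b$. Hence $\operatorname{rank}V_M\le2n$. We will prove that
\begin{equation}\label{rank}
2n\ge\operatorname{rank}V_M\ge M/16,
\end{equation}
which is the first bound of Proposition \ref{p:unif}.

The matrix $V_M$ is almost lower triangular, but its lower part may be badly conditioned. We therefore follow its singular values through increasing sizes. Let $s(m)$ be the number of singular values of $V_m$ which are at least $e^{-m^{1/6}}$. By \eqref{edge}, $V_{m_\star}$ is within $1/8$, in operator norm, of the lower triangular matrix of ones. The inverse of the latter has norm at most $2$. Hence $s(m_\star)=m_\star$.

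Let $m\ge m_\star$, $2m\le m'\le\min(m^2,M)$, $t=\lceil m^{3/4}\rceil$ and $N=\lfloor m'/(m+t)\rfloor$. We claim that
\begin{equation}\label{claim}
V_{m'}\text{ has at least }(1-2m^{-1/6})Ns(m)\text{ singular values }\ge e^{-m^{1/3}} .
\end{equation}
Select $N$ blocks of $m$ consecutive indices, separated by gaps of $t$ indices. The corresponding principal submatrix of $V_{m'}$ is $S+R$, where $S$ is block lower triangular with diagonal blocks $V_m$, and $R$ is strictly block upper triangular. Bounding row and column sums by \eqref{edge}, we get, for large $m_\star$,
\[
\|S\|\le\sum_{|l|<m'}v_l\le m^6,\qquad\|R\|\le\sum_{l>t}e^{-\sqrt{l-1}}\le e^{-m^{1/3}} .
\]
In each block, compress $S$ to the first $s(m)$ left and right singular vectors of $V_m$. We obtain a block triangular matrix of size $Ns(m)$ and norm at most $m^6$. Its determinant has modulus at least $\exp(-Ns(m)m^{1/6})$. If a fraction $\theta$ of its singular values is below $2e^{-m^{1/3}}$, then
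\[
-m^{1/6}\le6\log m-\theta(m^{1/3}-\log2).
\]
So $\theta\le2m^{-1/6}$ for large $m_\star$. Compression does not increase singular values, and adding $R$ changes them by at most $\|R\|$. This proves \eqref{claim}.

For $m'=m^2$ we have $N\ge m-t$, so \eqref{claim} yields
\[
\frac{s(m^2)}{m^2}\ge(1-3m^{-1/6})\frac{s(m)}m .
\]
For large $m_\star$, the product of these factors along $m_\star,m_\star^2,m_\star^4,\dots$ is at least $1/2$. Let $m$ be the last term of this sequence which is at most $M$. Then $s(m)\ge m/2$ and $M<m^2$. If $M\le4m$, the rank of $V_M$ is at least $m/2\ge M/8$. Otherwise apply \eqref{claim} with $m'=M$. Then $N\ge M/(4m)$, and the rank is at least $M/16$. This proves \eqref{rank}.

\subsection{Phase-type functions}

Let $g$ be PH of order at most $n$, and put $n'=2n$. In \eqref{bias}, the vectors and the off-diagonal entries of $\widehat\bA$ are now nonnegative.

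\vskip.1truecm{\bf Decomposition into infinitely divisible laws.}
We use the classical last-exit, or loop-erasure, decomposition of a Markov chain \cite{LL}, in matrix form. A related elimination of one state at a time appears in \cite{WYZ}.

For a set $S$ of states, let $R^S(s)=(s-\widehat\bA_{SS})^{-1}$. For $i\in S$ and $S'=S\setminus\{i\}$, block inversion gives
\begin{gather*}
(R^S\widehat\ba_S)_i=R^S_{ii}\,\big(\widehat\ba_i+\widehat\bA_{iS'}R^{S'}\widehat\ba_{S'}\big),\\
\frac1{R^S_{ii}(s)}=\frac1{R^S_{ii}(0)}+s+\int_0^\infty(1-e^{-sx})\,\widehat\bA_{iS'}e^{\widehat\bA_{S'S'}x}\widehat\bA_{S'i}\,dx .
\end{gather*}
Thus $R^S_{ii}(s)$ is a positive multiple of $1/(1+\phi(s))$, where $\phi$ is a Bernstein function with $\phi(0)=0$. Iterating the first identity, we obtain a finite sum
\[
xg(x)\,dx=\sum_\pi w_\pi\,\pi(dx),\qquad w_\pi\ge0,\quad\sum_\pi w_\pi=G(0)\le1 .
\]
Each $\pi$ is a probability law whose transform is a product of at most $n'$ such factors $1/(1+\phi_i)$.

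The function $\sum_i\log(1+\phi_i(s))$ is again a Bernstein function \cite{SSV}. It vanishes at $0$ and is $o(s)$ at infinity. So it equals $\int(1-e^{-sx})\Pi(dx)$ for a L\'evy measure $\Pi$. By concavity $s\phi_i'\le\phi_i$, and therefore $\int xe^{-sx}\Pi(dx)\le n'/s$. Taking $s=1/a$ gives
\begin{equation}\label{small}
\int_{(0,a]}x\,\Pi(dx)\le e\,n'a,\qquad a>0 .
\end{equation}

{\bf Two independent copies.}
Fix $\pi$. Let $(x_i)$ be a Poisson process of intensity $2\Pi$, marked with independent fair signs $\epsilon_i$. The sums $T$ and $T'$ of the points of each sign are independent with law $\pi$. Put
\[
\Sigma=T+T'=\sum x_i,\qquad\Xi=T-T'=\sum\epsilon_ix_i .
\]
Let $a=1/(20n')$, and let $Y$ be the sum of the points $x_i\le a$. By \eqref{small},
\[
\E e^{Y/a}=\exp\Big(2\int_{(0,a]}(e^{x/a}-1)\Pi(dx)\Big)\le e^{2(e-1)en'}\le e^{10n'} .
\]
Hence $\PP(Y>1)\le e^{-10n'}$.

On the event $\{\Sigma>3/2,\,Y\le1\}$ we have $\sum x_i^2\ge a/2$. Given the points, $\Xi$ is symmetric, with variance $\sum x_i^2$ and fourth moment at most $3(\sum x_i^2)^2$. By the Paley-Zygmund inequality, on this event the conditional probability that $\Xi\ge\Delta:=\sqrt a/2$ is at least $1/24$. For $\delta<1/4$ we conclude that
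\[
\pi(I_0)^2\le\PP(2-2\delta<\Sigma\le2)\le e^{-10n'}+24\,\PP(2-2\delta<\Sigma\le2,\ \Xi\ge\Delta).
\]
Put $l_0=\Delta/(2\delta)-1$. On the last event, $T\in I_l$ for some $l$ with $l_0<l\le1+1/\delta$, and then $T'>1-(l+2)\delta$. By independence, summing over these $l$,
\[
\pi(I_0)\le e^{-5n'}+5\sum_l\Big(\pi(I_l)\,\pi\big((1-(l+2)\delta,\infty)\big)\Big)^{1/2}.
\]

Suppose that $l_0\ge1$. Multiply by $w_\pi$, sum over $\pi$, and use the Cauchy-Schwarz inequality and Lemma \ref{l:edge}. This gives
\[
\frac\delta2\le\delta v_0\le e^{-5n'}+C\delta\sum_{l>l_0}\big((l+2)e^{-\sqrt{l-1}}\big)^{1/2}.
\]
By \eqref{rank}, $e^{-5n'}\le\delta/4$ for large $K$. Since the series converges, $l_0\le C$. So in all cases $\Delta\le C\delta$. As $\Delta^2=1/(160n)$ and $\delta=A/K^2$, we get $n\ge K^4/C$. This completes the proof of Proposition \ref{p:unif}.
\eop

\begin{rem}
The model in Theorem \ref{t:low} a) depends on $K$. For approximations of the form of Lemma \ref{l:ram}, the first $K$ moments of $\T L$ determine $\int x^kg$ for $1\le k\le K$. Proposition \ref{p:unif} then bounds the order of $g$ from below in every fixed model with unit claims.
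\end{rem}

\begin{Qu}
Pad\'e approximations have order linear in $K$ and are admissible in the completely monotone setting of \cite{HK}, while unit claims can require order $K^2$. Which claim distributions allow admissible approximations of linear order?
\end{Qu}

\begin{thebibliography}{99}

\bibitem{Akh} N.~I. Akhiezer, {\it The Classical Moment Problem}, Oliver and Boyd, 1965.

\bibitem{AS} D. Aldous and L. Shepp, The least variable phase type distribution is Erlang, {\it Stochastic Models} 3 (1987).

\bibitem{ABH} F. Avram, A.~D. Banik and A. Horv\'ath, Ruin probabilities by Pad\'e's method: simple moments based mixed exponential approximations (Renyi, De Vylder, Cram\'er-Lundberg), and high precision approximations with both light and heavy tails, {\it Eur. Actuar. J.} 9 (2019).

\bibitem{AHP} F. Avram, A. Horv\'ath and M.~R. Pistorius, On matrix exponential approximations of the infimum of a spectrally negative Levy process, arXiv:1210.2611 (2012).

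\bibitem{AHPS} F. Avram, A. Horv\'ath, S. Provost and U. Solon, On the Pad\'e and Laguerre-Tricomi-Weeks moments based approximations of the scale function $W$ and of the optimal dividends barrier for spectrally negative L\'evy risk processes, {\it Risks} 7 (2019), 121.

\bibitem{AP} F. Avram and M.~R. Pistorius, On matrix exponential approximations of ruin probabilities for the classic and Brownian perturbed Cram\'er-Lundberg processes, {\it Insurance Math. Econom.} 59 (2014).

\bibitem{BP1} M.~L. Battagliola and O. Peralta, Optimization-free concentrated matrix-exponentials, arXiv:2604.26304 (2026).

\bibitem{BP2} M.~L. Battagliola and O. Peralta, Least variable matrix-exponential distributions with real spectrum, arXiv:2608.29143 (2026).

\bibitem{BHT} A. Bobbio, A. Horv\'ath and M. Telek, Matching three moments with minimal acyclic phase type distributions, {\it Stochastic Models} 21 (2005).

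\bibitem{BE} P. Borwein and T. Erd\'elyi, {\it Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{CLMM} H. Cossette, D. Landriault, E. Marceau and K. Moutanabbir, Moment-based approximation with mixed Erlang distributions, {\it Variance} 10, no.~1 (2017).

\bibitem{DV} F. De Vylder, A practical solution to the problem of ultimate ruin probability, {\it Scand. Actuar. J.} (1978).

\bibitem{DG} F. Dufresne and H.~U. Gerber, Risk theory for the compound Poisson process that is perturbed by diffusion, {\it Insurance Math. Econom.} 10 (1991).

\bibitem{HK} D. Hackmann and A. Kuznetsov, Approximating L\'evy processes with completely monotone jumps, {\it Ann. Appl. Probab.} 26 (2016); arXiv:1404.0597.

\bibitem{HST} E. Hille, G. Szeg\H o and J.~D. Tamarkin, On some generalizations of a theorem of A. Markoff, {\it Duke Math. J.} 3 (1937).

\bibitem{HT} I. Horv\'ath and M. Telek, A constructive proof of the phase-type characterization theorem, arXiv:1502.00521 (2015).

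\bibitem{IT} K.~G. Ivanov and V. Totik, Fast decreasing polynomials, {\it Constr. Approx.} 6 (1990).

\bibitem{JT} M.~A. Johnson and M.~R. Taaffe, Matching moments to phase distributions: mixtures of Erlang distributions of common order, {\it Stochastic Models} 5 (1989).

\bibitem{LL} G.~F. Lawler and V. Limic, {\it Random Walk: A Modern Introduction}, Cambridge University Press, 2010.

\bibitem{Nev} P. Nevai, {\it Orthogonal Polynomials}, Mem. Amer. Math. Soc. 213, 1979.

\bibitem{Ram} C.~M. Ramsay, A practical algorithm for approximating the probability of ruin, {\it Trans. Soc. Actuaries} 44 (1992).

\bibitem{Ri} H. Richter, Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten, {\it Bl. Deutsch. Ges. Versicherungsmath.} 3 (1957).

\bibitem{ST} E.~B. Saff and V. Totik, {\it Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SSV} R.~L. Schilling, R. Song and Z. Vondra\v cek, {\it Bernstein Functions}, 2nd ed., De Gruyter, 2012.

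\bibitem{SRT} E. Sherzer, Y. Resheff and M. Telek, An unconstrained optimization approach to moment fitting with phase type distributions, arXiv:2505.20379 (2025).

\bibitem{WYZ} Z. Weng, H. Yu and Q. Zhu, Phase-type representations for strong stability preserving Runge-Kutta methods, arXiv:2610.37425 (2026).

\end{thebibliography}

\end{document}
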